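# Bayes-Optimal Crowdsourcing without a Model for the Crowd

Claude

*Autonomous unpublished manuscript*

## Abstract

Crowdsourcing methods usually assume a model for the workers, together with a rule for whom to trust that the crowd labels cannot check. We show that both can be dropped, at the price of a number of verified labels that does not grow with the crowd. We allow an arbitrary joint distribution for the true label and the responses of all $n$ workers, including their refusals to answer. Each task is offered to about $r$ randomly chosen workers.

We propose a polynomial-time, two-stage method. The first stage learns latent factors from $m$ unverified tasks, about $\ell$ per worker. The second stage combines these factors using $g$ verified tasks. For fixed $r$ and a fixed number $C$ of categories, the error exceeds that of the oracle Bayes rule by $O(g^{-1/4}+\ell^{-1/4}+m^{-1/12})$, uniformly over all $n$ and all distributions. For large crowds this rate is minimax optimal. As $r$ grows and workers do not refuse, the worst-case number of verified labels has a sharp threshold at $C^{(1+o(1))r}$, whereas a number polynomial in $r$ suffices under a latent factor model. The method also gives a valid check of whether the most concordant workers are correct.

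**Key words:** Distribution-free inference; Informative missingness; Label aggregation; Minimax rate; Semi-supervised learning.

## 1 Introduction

Many labeled data sets are assembled by sending each task to a few workers from a large pool and aggregating their answers. The noise in these answers is rarely simple. Tasks differ in kind, similar workers make the same mistakes, experts may be a small minority, and workers skip tasks that they find hard. The ideal aggregator is the Bayes rule, which knows the joint behavior of all the workers. The basic statistical question is how much data, and which assumptions, are needed to match it.

Existing answers start from a model. Confusion matrix methods assume that workers are independent given the true label [1], and their theory is well developed [2, 3]. Later models add task difficulty [4, 5], dependence among workers [6], or category-specific competence [7]. Xu, Yuan, Wang and Qu [8] combine these features in a latent factor model with subgroups of tasks and workers.

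A second difficulty is that crowd labels alone cannot attach names to the categories. Most methods trust the majority, while [8] trusts the subgroup that is most concordant with each category. That paper closes with three open directions: nonlinear relations between tasks and workers, informative missingness, and a valid procedure for verifying its untestable assumption on the high-quality subgroup.

In this paper we address all three by removing the model. We assume only that tasks are independent and identically distributed, that offers are made at random, and that the true labels of a few ordinary tasks can be verified. Our main result is that **the Bayes rule of every crowd can be learned to accuracy $\varepsilon$ from $O(\varepsilon^{-4})$ verified tasks and $O(\varepsilon^{-4})$ tasks per worker, however large the crowd is**. Both exponents are optimal. The result holds even though only a vanishing fraction of the workers ever see a verified task.

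The result has two main advantages over earlier work. First, the benchmark is the Bayes rule itself. Steinhardt, Valiant and Charikar [9] and Meister and Valiant [10] also use a bounded number of verified labels, but they assume a reliable subpopulation and recover its opinion. Their adversaries may see the assignment, which ours may not. Our guarantee needs no reliable workers, and it accounts for all the information in biased, dependent and missing responses.

Second, the latent factors are learned from the sparse data at a proved cost. Tosh, Krishnamurthy and Hsu [11] show that low-dimensional embeddings support near-optimal prediction, given two redundant views and an accurate solution of a contrastive problem. Recent work on erased features learns halfspaces with the help of fully observed unlabeled inputs [12]. Work on general mixtures of discrete distributions bounds the number of components or the dimension of their span [13, 14]. We need none of these conditions. To our knowledge, no distribution-free guarantee against the Bayes aggregator with costs independent of $n$ was previously known.

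Our method builds on three known ideas. That every bounded array is close to a low-dimensional one in a weak norm is the principle of Frieze and Kannan [15]. The iterated projection of moment tensors is due to Li and Liu [16], and was generalized by Diakonikolas and Kane [17]. Their guarantees are for finite mixtures, with costs polynomial in the dimension and the number of components. We replace exact low rank by an operator-norm recursion that involves neither quantity. Finally, we use the concentration theorem of Le, Levina and Vershynin [18] to keep the workload bounded.

Section 2 fixes notation. Sections 3 and 4 describe the method and the algorithm, Section 5 states the theory, and Section 6 discusses limitations. All proofs are in the Supplementary Materials.

## 2 Background and Notations

There are $n$ workers and $C\ge2$ categories, and we write $[C]=\{0,\dots,C-1\}$. Task $i$ has true label $Z_i\in[C]$. Its recorded label from worker $j$ is $R_{ij}\in[C]\cup\{\varnothing\}$, where $\varnothing$ denotes a missing label. Let $Y_{ij}\in[C]\cup\{\varnothing\}$ be the response that worker $j$ would give if offered the task, with $\varnothing$ for a refusal.

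In the latent factor model of [8], the responses to task $i$ are independent given a factor $\mathbf a_i\in\mathbb R^k$, and
$$
P(Y_{ij}=c\mid \mathbf a_i)\ \propto\ \exp(\mathbf a_i'\mathbf b_{j,c}). \tag{1}
$$
There $\mathbf b_{j,c}$ is a group-specific rotation of a worker factor $\mathbf b_j$. We use (1) only as an example.

We write $\|\cdot\|$ for Euclidean, $L^2$ and operator norms, and $\lambda_d(\cdot)$ for the $d$th largest eigenvalue. The symbol $c_0$ denotes a universal positive constant, and $A$ denotes a quantity of the form $e^{c_0Cr}$. Both may change from line to line.

## 3 Methodology

### 3.1 Model Framework

**Assumption 1.** The pairs $(Z_i,\mathbf Y_i)$, where $\mathbf Y_i=(Y_{i1},\dots,Y_{in})$, are independent with a common distribution $P$. Each task is offered to each worker with probability $p=1-e^{-r/n}$, independently of everything else, where $r\ge1$ is known. We record $R_{ij}=Y_{ij}$ if an offer is made, and $R_{ij}=\varnothing$ otherwise.

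The distribution $P$ is unrestricted, so workers may be wrong, dependent or colluding. Refusals cannot be distinguished from absent offers. In particular, Assumption 1 covers every model in which the recorded labels are independent given a latent task state and each is observed with probability at most $p$. That probability may depend on the worker, the task, the true label and the answer itself.

We observe the crowd labels of $m$ *unverified* tasks. For $g$ further *verified* tasks, we also observe the true label. The average workload from the unverified tasks is at most
$$\ell=mr/n.$$
For a new task with labels $\mathbf R$, the excess risk of a rule $h$ is
$$
\mathcal E(h)=P\{h(\mathbf R)\ne Z\}-\min_{h'}P\{h'(\mathbf R)\ne Z\}.
$$
The minimum is over all rules, including those that know $P$ and use the identities of the workers. Since tasks are independent, the labels of other tasks cannot improve on this minimum. Some verification is necessary, because permuting the values of $Z$ leaves the law of the crowd labels unchanged.

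It is convenient to randomize the data. Replace each worker by $B=\lceil m^{2/3}/n\rceil$ copies with identical responses, and put $n_*=Bn$. A *vote* is an element $v=(j,c)$ of $V=\{1,\dots,n_*\}\times[C]$. For every observed label, draw a multiplicity from the Poisson$(r/n)$ distribution conditioned to be positive. Assign each of the resulting votes to a uniformly chosen copy of its worker. List the $N$ votes of a task in random order as $X=(v_1,\dots,v_N)$. This randomization is independent of $Z$ given $\mathbf R$, and $\mathbf R$ can be recovered from $X$. The Bayes risk is therefore unchanged.

Let $\mu$ give mass $1/n_*$ to each vote, so that $\mu(V)=C$. Define
$$f(j,c)=\mathbb 1\{Y_j=c\},\qquad \|f\|^2=\int f\,d\mu\le1 .$$
Given $(Z,\mathbf Y)$, the votes form a Poisson process with intensity $rf\,d\mu$. Put
$$\kappa_s=r^s/s!,\qquad dQ=e^{-r\|f\|^2}dP,\qquad q=\int dQ\le1 .$$
On the event $\{N=s,\ Z=c\}$, the list $X$ then has density
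$$
J_{s,c}=\kappa_s\int \mathbb 1\{Z=c\}\,f^{\otimes s}\,dQ \tag{2}
$$
with respect to $\mu^s$. The Bayes rule maximizes $J_{N,c}(X)$ over $c$.

Consider also the positive semidefinite operator on $L^2(\mu^s)$ with kernel
$$
\Gamma_s(x,x')=\int f^{\otimes s}(x)\,f^{\otimes s}(x')\,dQ . \tag{3}
$$
It satisfies $0\le\Gamma_s(x,x')\le1$ and $\operatorname{tr}\Gamma_s\le q$. Hence it has few large eigenvalues, and each $J_{s,c}$ lies close to its leading eigenspace. Moreover, on the event $\{N=2s\}$, the two halves of $X$ have joint density $\kappa_{2s}\Gamma_s$. Thus $\Gamma_s$ can be estimated without any true labels.

### 3.2 Parameter Estimation

The operator $\Gamma_s$ acts in dimension $(Cn_*)^s$, which is far too large for direct estimation. The first stage instead builds subspaces of dimension at most $d$,
$$
E_0=\mathbb R,\qquad E_1\subset L^2(\mu),\qquad E_s\subset E_{s-1}\otimes E_1\quad(2\le s\le S).
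$$
Let $\Pi_s$ be the orthogonal projection onto $E_s$. Let $\mathbf e_s(x)$ be the vector of values at $x$ of an orthonormal basis of $E_s$. Thus $\mathbf e_1(j,c)$ is a latent factor for worker $j$ and label $c$, and $\mathbf e_s$ is a latent factor for $s$ votes.

The second stage uses the verified tasks to compute
$$
\hat{\boldsymbol\theta}_{s,c}=\frac1g\sum_{i\text{ verified}}\mathbb 1\{N_i=s,\ Z_i=c\}\,\mathbf e_s(X_i),
\qquad
\hat h(X)=\arg\max_c\ \hat{\boldsymbol\theta}_{N,c}'\,\mathbf e_N(X). \tag{4}
$$
Ties go to the smallest label, and we predict $0$ when $N>S$.

We also consider the rule $\tilde h$ of the same form whose coefficients minimize the number of errors on the verified tasks. It gives better dependence on $r$, but we do not claim that it can be computed in polynomial time.

## 4 Algorithm and Implementation

In the following, "the leading $d$ eigenvectors" are those with the algebraically largest eigenvalues. If the space has dimension at most $d$, we keep all of it.

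**Algorithm 1.**

*Initialization.* Choose $d\ge1$ and $1\le S\le\log_2m$. Split the unverified tasks into disjoint batches of sizes $m_s=\lfloor m/2^s\rfloor$, for $s\le S$. Put $\gamma=mr^2/(8n_*^2)$.

*Step 1.* Draw $M\sim\text{Poisson}(m/8)$ and take the first $\min(M,m_1)$ tasks of batch 1. Form a simple graph on $V$ by joining $v\neq v'$ if one of these tasks has exactly two votes, namely $v$ and $v'$. Delete all edges at vertices whose degree exceeds $2Cn_*\gamma$, and let $G$ be the remaining adjacency matrix. Regard $\hat\Gamma_1=G/(n_*\gamma)$ as a matrix in the orthonormal basis $\{\sqrt{n_*}\,\mathbb 1_v\}$ of $L^2(\mu)$. Let $E_1$ be the span of its leading $d$ eigenvectors.

*Step 2.* For $s=2,\dots,S$, put
$$\boldsymbol\psi_s(v_1,\dots,v_s)=\mathbf e_{s-1}(v_1,\dots,v_{s-1})\otimes\mathbf e_1(v_s).$$
Let $\hat\Gamma_s$ be the symmetric part of
$$
\frac1{m_s\kappa_{2s}}\sum_{i\in\text{batch }s,\ N_i=2s}\boldsymbol\psi_s(X_i^{(1)})\,\boldsymbol\psi_s(X_i^{(2)})',
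$$
where $X_i^{(1)}$ and $X_i^{(2)}$ are the two halves of $X_i$. Put $\mathbf e_s=W_s'\boldsymbol\psi_s$, where the columns of $W_s$ are the leading $d$ orthonormal eigenvectors of $\hat\Gamma_s$.

*Step 3.* Return the rule (4).

The algorithm diagonalizes one matrix of order $Cn_*$ and $S-1$ matrices of order at most $d^2$. Evaluating $\mathbf e_s$ takes $O(sd^3)$ operations, so the total cost is polynomial. To label the unverified tasks themselves, split them into two halves, train on each half, and predict the other.

## 5 Theory

In this section we give the upper and lower bounds, examine the dependence on $r$, and show how assumptions about the workers can be verified. Unless stated otherwise, Assumption 1 holds and $g\ge1$. The upper bounds assume $m\ge2$.

**Theorem 1.** *Run Algorithm 1 with $d=\lceil\min(g^{1/2},m^{1/6})\rceil$ and $S=\lfloor\log_2m\rfloor$. For every $n$ and every distribution $P$,*
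$$
\mathbb E\,\mathcal E(\hat h)\ \le\ A\,\big(g^{-1/4}+\ell^{-1/4}+m^{-1/12}\big). \tag{5}
$$

Let $\mathcal M=\inf_{h}\sup_P\mathbb E\,\mathcal E(h)$, where the infimum is over all procedures, with no computational restriction.

**Theorem 2.** *There is a constant $c_r>0$, depending only on $r$, such that*
$$
\mathcal M\ \ge\ c_r\Big[g^{-1/4}\,\mathbb 1\{g\le n^2\}+\min\big\{1,\ \ell^{-1/4},\ (n/g)^{1/2}\big\}\Big].
$$
*The bound from the first term holds even if the law of $\mathbf Y$ is known. The bound from the second holds within the one-coin Dawid–Skene model. Consequently, for fixed $r$ and $C$, whenever $g\le n$, $m\ge2$ and $1\le\ell\le\sqrt n$,*
$$
\mathcal M\ \asymp\ g^{-1/4}+\ell^{-1/4}.
$$

**Remark 1.** The workload needed for an arbitrary crowd has the same order in $\varepsilon$ as the worst-case workload for independent one-coin workers. The theorem also shows that the unverified tasks are essential. If $m=0$, then order $n$ verified tasks are needed to reach a small fixed excess risk.

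The constant in (5) is exponential in $r$. The next theorem shows that this is unavoidable, and it identifies the exact base for the verified labels.

**Theorem 3.** *Fix $C$ and $\eta\in(0,1)$, let $r\to\infty$, and restrict $P$ to crowds without refusals.*

*(i) There is $K=K(C)$ such that, if $g\ge C^{(1+\eta)r}$ and $\min(\ell,m)\ge e^{Kr}$, then $\sup_P\mathbb E\,\mathcal E(\tilde h)\to0$ for suitable $d$ and $S$.*

*(ii) Suppose that $n\ge r^2$, and that either $g$ or the total workload $(m+g)r/n$ is at most $C^{(1-\eta)r}$. Then $\liminf\mathcal M\ge1-1/C$.*

For structured crowds, the same method needs far fewer verified labels.

**Corollary 1.** *Suppose that the responses follow (1), with $\mathbf a_i\in[-\tau,\tau]^k$ and $\|\mathbf b_{j,c}\|\le\tau$. The law of $\mathbf a_i$ and the conditional law of $Z_i$ are arbitrary. There is $K=K(C,k,\tau)$ such that, for every $\varepsilon\in(0,1/2)$, suitable $d$ and $S$ give $\mathbb E\,\mathcal E(\tilde h)\le\varepsilon$ whenever*
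$$
g\ge K\varepsilon^{-2}\{r+\log(1/\varepsilon)\}^{k+2}
\qquad\text{and}\qquad
\min(n,\ell,m)\ge(e^r/\varepsilon)^K .
$$

**Remark 2.** Corollary 1 requires no subgroups, no separation between categories, and no high-quality workers.

We next turn to verification. For a nonempty set $\mathcal G$ of workers, define its concordance with label $y$ on category $c$ by
$$
\pi(\mathcal G,c,y)=\frac1{|\mathcal G|}\sum_{j\in\mathcal G}P(Z=c,\ Y_j=y).
$$
We estimate it by averaging, over the copies $j$ of the workers in $\mathcal G$, the function
$$
\hat\pi_c(j,y)=\frac1{gr}\sum_{i\text{ verified}}\mathbb 1\{Z_i=c\}\sum_{v\in X_i}\mathbf e_1(v)'\mathbf e_1(j,y).
$$
Call this average $\hat\pi(\mathcal G,c,y)$. Let $\epsilon_*$ denote the right side of (5), with $A$ sufficiently large.

**Corollary 2.** *Use the tuning of Theorem 1, and let $\alpha\in(0,1)$.*

*(i) With probability at least $1-\alpha$, simultaneously for all $\mathcal G$, $c$ and $y$,*
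$$
|\hat\pi(\mathcal G,c,y)-\pi(\mathcal G,c,y)|\le \epsilon_*\sqrt{n/(\alpha|\mathcal G|)} .
$$

*(ii) Let $h_0$ be any rule built from the training data. On $g$ fresh verified tasks, let $T$ be the error frequency of $h_0$ minus that of $\hat h$. Put $u=\{2\log(4/\alpha)/g\}^{1/2}$. With probability at least $1-\alpha$,*
$$
T-u\ \le\ \mathcal E(h_0)\ \le\ T+u+2\epsilon_*/\alpha .
$$

**Remark 3.** Read in terms of response probabilities, the assumption of [8] says that
$$\max_{\mathcal G}\pi(\mathcal G,c,c)>\max_{\mathcal G,\ y\ne c}\pi(\mathcal G,c,y)\qquad\text{for each }c,$$
where $\mathcal G$ ranges over the subgroups. Part (i) estimates this margin to within $2\epsilon_*/\sqrt{\alpha\beta}$ for any family of subgroups of size at least $\beta n$, even a family chosen from the data. This gives a valid test. Part (ii) bounds how far any aggregator, including that of [8], is from the best possible one.

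Finally, some platforms give each task to a fixed number of workers. The costs remain independent of $n$, but the exponent can change.

**Theorem 4.** *Suppose instead that each task is answered by a uniformly random set of exactly $r\ge2$ workers, without refusals. A polynomial-time procedure has expected excess risk at most*
$$
K(r,C)\big(g^{-1/\chi}+\ell^{-1/4}+m^{-1/12}+n^{-1}\big),
$$
*where $\chi=6$ for even $r$ and $\chi=8$ for odd $r$. For $r=2$ the exponent $1/6$ is optimal. That is, there are universal constants $c_1,c_2>0$ such that $\mathcal M\ge c_1g^{-1/6}$ for every $m$, whenever $n\ge c_2g^{1/3}$.*

**Remark 4.** Two workers per task on average therefore give a better rate than exactly two workers per task. Occasional large panels reveal the structure needed to aggregate the small ones.

## 6 Discussion

We have shown that latent factors need not be assumed in crowdsourcing. Every crowd has a low-dimensional representation that suffices for aggregation, and this representation can be learned from a bounded workload. A few verified labels then take the place of assumptions about whom to trust.

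The results have limitations. Unlike [8], we use verified labels. The constants are exponential in $r$ and are not optimized, so the intervals in Corollary 2 are conservative. We report no numerical study. Workers may coordinate their responses, but a response may not depend on who else receives the task. Our lower bounds concern verification of ordinary tasks, and do not apply to designs that send the same test tasks to every worker.

Several questions remain open. We do not know the optimal dependence on $m$ for small crowds, the exact exponential base for the workload, or the optimal exponent for fixed panels with $r\ge3$.

## Supplementary Materials

### S1. Accuracy of the first stage

The learned subspaces are held fixed in all integrals with respect to $Q$. For a vector-valued function $\xi$ of the task, define the seminorm
$$
\|\xi\|_Q=\sup\Big\{\Big\|\int w\,\xi\,dQ\Big\|:\ \int w^2dQ\le1\Big\}.
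$$
This is the norm of the linear map $w\mapsto\int w\xi\,dQ$, so $\|\xi\|_Q^2=\|\int\xi\xi'dQ\|$. Put
$$\delta_s=\|(I-\Pi_s)f^{\otimes s}\|_Q .$$
Our first lemma is a form of Schur's product inequality.

**Lemma 1.** *If $\|\zeta\|\le1$ almost surely, then $\|\xi\otimes\zeta\|_Q\le\|\xi\|_Q$, and likewise for $\zeta\otimes\xi$.*

*Proof.* Let $\zeta_t$ be the coordinates of $\zeta$ in an orthonormal basis. Then
$$
\Big\|\int w\,\xi\otimes\zeta\,dQ\Big\|^2=\sum_t\Big\|\int w\zeta_t\,\xi\,dQ\Big\|^2\le\|\xi\|_Q^2\sum_t\int w^2\zeta_t^2\,dQ\le\|\xi\|_Q^2\int w^2dQ.\qquad\square
$$

**Lemma 2.** *Let $\Gamma$ be positive semidefinite, and let $\Pi$ project onto the leading $d$ eigenvectors of a symmetric matrix $\hat\Gamma$. Then*
$$\|(I-\Pi)\Gamma(I-\Pi)\|\le\lambda_{d+1}(\Gamma)+2\|\hat\Gamma-\Gamma\|.$$

*Proof.* A unit vector $u$ with $\Pi u=0$ satisfies $u'\Gamma u\le\lambda_{d+1}(\hat\Gamma)+\|\hat\Gamma-\Gamma\|$. Now apply Weyl's inequality. $\square$

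We use the following case of [18, Theorem 2.1]. Let $G_0$ be the adjacency matrix of a graph on $\nu$ vertices whose edges are independent and have probabilities at most $\omega/\nu$. With probability at least $1-1/\nu$, the following holds. If we delete the edges at any set of at most $10\nu/\omega$ vertices, and the resulting graph $G$ has maximum degree at most $\omega'$, then
$$\|G-\mathbb EG_0\|\le c_0(\sqrt\omega+\sqrt{\omega'}).$$

**Lemma 3.** $\ \mathbb E\delta_1^2\le\lambda_{d+1}(\Gamma_1)+c_0Cr^2(\ell^{-1/2}+m^{-1/6})$.

*Proof.* Since $m^{2/3}\le n_*\le n+m^{2/3}$, we have
$$
(n_*\gamma)^{-1}\le8(\ell^{-1}+m^{-1/3}),\qquad \gamma\le r^2m^{-1/3}. \tag{6}
$$
Put $\nu=Cn_*$ and $\omega=\nu\gamma$. Always $\delta_1^2\le\operatorname{tr}\Gamma_1\le1$, so by (6) we may assume that $\omega\ge1$.

Let $G_0$ be the graph before deletion that would result if all $M$ tasks were available. By Chebyshev's inequality, $M>m_1$ has probability at most $c_0/m$. The numbers of tasks producing the different pairs $\{v,v'\}$ are independent Poisson variables with means $\gamma\Gamma_1(v,v')$. Hence $G_0$ has independent edges, with probabilities $1-e^{-\gamma\Gamma_1(v,v')}\le\gamma$.

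By Chernoff's bound, each degree exceeds $2\omega$ with probability at most $e^{-\omega/3}$. By Markov's inequality, more than $10\nu/\omega$ vertices do so with probability at most $\omega e^{-\omega/3}\le c_0\omega^{-1/2}$. Therefore $\|G-\mathbb EG_0\|\le c_0\sqrt\omega$ outside an event of probability at most $c_0(m^{-2/3}+\omega^{-1/2})$.

The matrix of $\Gamma_1$ in the basis of Step 1 has entries $\Gamma_1(v,v')/n_*$. It differs from $\mathbb EG_0/(n_*\gamma)$ by at most $\gamma/(2n_*)$ in each off-diagonal entry, and by at most $1/n_*$ in each diagonal entry. Outside the exceptional event, it follows that
$$
\|\hat\Gamma_1-\Gamma_1\|\le c_0\sqrt{C/(n_*\gamma)}+C\gamma/2+1/n_* .
$$
Apply Lemma 2 and (6), and use $\delta_1^2\le1$ on the exceptional event. $\square$

**Lemma 4.** *For $2\le s\le S$,*
$$
\mathbb E\delta_s^2\le\mathbb E\delta_{s-1}^2+\mathbb E\delta_1^2+\lambda_{d+1}(\Gamma_s)+2d^2(m_s\kappa_{2s})^{-1/2}.
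$$

*Proof.* Put $\Pi_F=\Pi_{s-1}\otimes\Pi_1$. The three terms in
$$
I-\Pi_s=(I-\Pi_{s-1})\otimes I+\Pi_{s-1}\otimes(I-\Pi_1)+(\Pi_F-\Pi_s)
$$
are projections with mutually orthogonal ranges. Apply this identity to $\int wf^{\otimes s}dQ$. Since $\|f\|\le1$, Pythagoras' theorem and Lemma 1 give
$$
\delta_s^2\le\delta_{s-1}^2+\delta_1^2+\|(\Pi_F-\Pi_s)\Gamma_s(\Pi_F-\Pi_s)\| . \tag{7}
$$

Condition on the earlier batches. The entries of $\boldsymbol\psi_s$ form an orthonormal basis of $E_{s-1}\otimes E_1$. Let $\Gamma_s^F$ be the matrix of $\Pi_F\Gamma_s\Pi_F$ in this basis. By (3), $\hat\Gamma_s$ is unbiased for $\Gamma_s^F$. Its mean squared error in Frobenius norm is at most
$$
\frac1{m_s\kappa_{2s}}\iint\|\boldsymbol\psi_s(x)\|^2\,\|\boldsymbol\psi_s(x')\|^2\,\Gamma_s(x,x')\,d\mu^s(x)\,d\mu^s(x')\le\frac{d^4}{m_s\kappa_{2s}} .
$$
By interlacing, $\lambda_{d+1}(\Gamma_s^F)\le\lambda_{d+1}(\Gamma_s)$. Lemma 2 now bounds the last term of (7). $\square$

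**Proposition 1.** *Let $\Lambda_s=\max_{1\le t\le s}\lambda_{d+1}(\Gamma_t)$, so that $\Lambda_s\le q/d$. Then*
$$
\mathbb E\sum_{s\le S}\sum_c\|(I-\Pi_s)J_{s,c}\|_{L^1}\le \mathcal B,
$$
*where*
$$
\mathcal B=\sum_{s=1}^S\kappa_sC^{(s+1)/2}\sqrt{2sq\Lambda_s}+A\big(\ell^{-1/4}+m^{-1/12}+dm^{-1/4}\big).
$$

*Proof.* The term with $s=0$ vanishes. For $s\ge1$, (2) gives
$$\|(I-\Pi_s)J_{s,c}\|\le\kappa_s\,\delta_s\,Q(Z=c)^{1/2}.$$
The measure $\mu^s$ has total mass $C^s$. Two applications of the Cauchy–Schwarz inequality therefore give
$$
\sum_c\|(I-\Pi_s)J_{s,c}\|_{L^1}\le\kappa_sC^{(s+1)/2}\sqrt q\,\delta_s . \tag{8}
$$

For $t\le s$, we have $m_t\ge m/2^{s+1}$ and $\kappa_{2t}\ge e^{-r}\kappa_{2s}\ge e^{-r}4^{-s}\kappa_s^2$. Iterating Lemma 4 and using Lemma 3, we obtain
$$
\mathbb E\delta_s^2\le2s\Lambda_s+c_0sCr^2(\ell^{-1/2}+m^{-1/6})+\frac{c_0\,s\,e^{r/2}\,3^s\,d^2}{\kappa_s\sqrt m}.
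$$
Take square roots, insert the result in (8), and sum over $s$. The sums are bounded using $s\le2^s$ and, for $x>0$,
$$
\sum_s\kappa_sx^s=e^{rx},\qquad\sum_s(\kappa_sx^s)^{1/2}\le\sqrt2\,e^{rx}. \tag{9}
$$
The second bound in (9) follows from the first, applied at $2x$, and the Cauchy–Schwarz inequality. $\square$

### S2. Proof of Theorem 1

Suppose that a rule $h$ maximizes scores $\hat J_{s,c}$ for $s\le S$. At a point where $h$ chooses $c$ and the Bayes rule chooses $c^*\ne c$,
$$J_{s,c^*}-J_{s,c}\le|J_{s,c^*}-\hat J_{s,c^*}|+|J_{s,c}-\hat J_{s,c}|.$$
Integrating gives
$$
\mathcal E(h)\le P(N>S)+\sum_{s\le S}\sum_c\|\hat J_{s,c}-J_{s,c}\|_{L^1}. \tag{10}
$$
Also,
$$
P(N>S)\le2^{-S-1}\,\mathbb E2^N\le2^{-S-1}e^r, \tag{11}
$$
which is at most $e^r/m$ for our choice of $S$.

Given the first stage, $\hat J_{s,c}=\hat{\boldsymbol\theta}_{s,c}'\mathbf e_s$ is unbiased for $\Pi_sJ_{s,c}$. Since $\sum_cJ_{s,c}\le\kappa_s$ pointwise,
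$$
\sum_c\mathbb E\|\hat J_{s,c}-\Pi_sJ_{s,c}\|^2\le\frac1g\int\|\mathbf e_s\|^2\sum_cJ_{s,c}\,d\mu^s\le\frac{\kappa_sd}{g}.
$$
By (9), the total estimation error in $L^1$ has expectation at most
$$\sum_sC^{(s+1)/2}(\kappa_sd/g)^{1/2}\le A\sqrt{d/g}.$$
Combining this with (10) and Proposition 1 gives
$$
\mathbb E\,\mathcal E(\hat h)\le A\big(d^{-1/2}+\sqrt{d/g}+\ell^{-1/4}+m^{-1/12}+dm^{-1/4}\big).
$$
The stated choice of $d$ yields (5). $\square$

### S3. Proof of Theorem 2

We use only two categories, coded as $\pm1$, and apply Assouad's method.

Consider a family $P_\sigma$, $\sigma\in\{\pm1\}^D$, in which worker $j$ belongs to a group $t(j)\le D$. Suppose that each $Y_j$ is uniform on $\{\pm1\}$, and that
$$\mathbb E(Z\mid Y_j)=\beta\,\sigma_{t(j)}Y_j .$$
A new task is offered to exactly one worker with probability $np(1-p)^{n-1}\ge re^{-r}$. If that worker is $j$, every prediction other than $\sigma_{t(j)}Y_j$ has conditional excess risk at least $\beta$. The observation $(j,Y_j)$ carries no information about $\sigma$.

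Suppose that flipping any one coordinate of $\sigma$ changes the law of the training data by at most $1/2$ in Kullback–Leibler divergence. By Pinsker's inequality, every test of that coordinate then errs with probability at least $1/4$ when $\sigma$ is uniform. Consequently,
$$
\mathcal M\ge re^{-r}\beta/4 . \tag{12}
$$
Below we use that the divergence between two sign variables with means $u$ and $u'$, where $|u'|\le1/2$, is at most $\frac43(u-u')^2$.

*Verified labels.* Let $D=\lceil\sqrt g\rceil\le n$, and form $D$ groups of size at most $2n/D$. Let $\mathbf W$ be uniform on $\{\pm1\}^D$. With $b=1/(5\sqrt r)$, put
$$
Y_j=W_{t(j)},\qquad \mathbb E(Z\mid \mathbf W)=b\sin\Big(D^{-1/2}\sum_t\sigma_tW_t\Big).
$$
The law of $\mathbf Y$ does not depend on $\sigma$, and
$$\beta=b\sin(D^{-1/2})\cos^{D-1}(D^{-1/2})\ge b/(3\sqrt D).$$

Now flip $\sigma_t$. If no member of group $t$ is offered a verified task, the conditional law of its true label is unchanged, by the symmetry of $W_t$. Otherwise, which happens with probability at most $2r/D$, the conditional mean changes by at most $2b/\sqrt D$. The total divergence is therefore at most
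$$g\cdot\frac{2r}D\cdot\frac43\cdot\frac{4b^2}D\le\frac12 .$$
Thus (12) gives $\mathcal M\ge c_rg^{-1/4}$.

*Workload.* Let each worker form a separate group. Let $Z$ be uniform, and let the responses be independent given $Z$, with $\mathbb E(Y_j\mid Z)=\beta\sigma_jZ$ and $\beta\le1/2$.

Now flip $\sigma_j$. Only tasks offered to worker $j$ are affected. Each such verified task contributes at most $16\beta^2/3$ to the divergence. For an unverified task, let $\zeta$ be the conditional mean of $Z$ given the $N'$ other observed responses. The conditional mean of $Y_j$ is then $\beta\sigma_j\zeta$. Since
$$|\zeta|\le N'\operatorname{artanh}\beta\le2\beta N',$$
we have $\mathbb E\zeta^2\le8r^2\beta^2$. The total divergence is at most
$$\tfrac{16}3\big(gr\beta^2/n+8\ell r^2\beta^4\big).$$
It is at most $1/2$ when $\beta$ is a small $r$-dependent multiple of $\min\{1,\ell^{-1/4},(n/g)^{1/2}\}$. Apply (12) again.

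For the last assertion, $\ell\le\sqrt n$ implies $m\ge\ell^3/r$. The third term in (5) is then absorbed by the second. $\square$

### S4. Proof of Theorem 3

We first bound the risk of $\tilde h$. A rule of the form (4) is determined by $\binom C2$ pairwise comparisons, each of which is a halfspace in dimension $(S+1)d$. On $g$ tasks, such rules therefore produce at most $(g+1)^{C^2(S+1)d/2}$ labelings. The class contains the rule with scores $\Pi_sJ_{s,c}$. Symmetrization, the finite-class maximal inequality, (10) and Proposition 1 give
$$
\mathbb E\,\mathcal E(\tilde h)\le\mathcal B+P(N>S)+c_0C\sqrt{(S+1)d\log(g+1)/g}. \tag{13}
$$

*Part (i).* Take $S=\lceil r+r^{2/3}\rceil$ and $d=\lceil C^{(1+\eta/2)r}\rceil$. Without refusals, $q=e^{-r}$ and $\Lambda_s\le e^{-r}/d$. Since $\sum_s\kappa_se^{-r}=1$, the sum in $\mathcal B$ is at most
$$(2SC^{S+1}/d)^{1/2}\to0 .$$
The rest of $\mathcal B$ tends to zero if $K$ is large enough. The second term of (13) tends to zero by Chebyshev's inequality, and the third by the condition on $g$.

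*Part (ii).* Choose $P$ at random as follows. There are $T=\lceil C^{(1-\eta/2)r}\rceil$ equally likely task types. Type $t$ has a true label $z_t$ and responses $y_{t1},\dots,y_{tn}$. All of these are drawn independently and uniformly from $[C]$.

Let $\mathcal O$ be the set of workers offered a new task. Its size has mean at least $r-1/2$ and variance at most $r$. An oracle can output the label of any type consistent with the observed responses. Its average error is at most
$$
P(|\mathcal O|<r-r^{2/3})+T\,C^{-r+r^{2/3}}\to0 .
$$
It remains to show that every procedure has average accuracy at most $1/C+o(1)$.

Suppose first that $g\le C^{(1-\eta)r}$. The new type occurs among the verified tasks with probability at most $g/T\to0$. Otherwise its label is uniform and independent of the data.

Suppose instead that $(m+g)r/n\le C^{(1-\eta)r}$. The probability that some training task of the new type was offered to a worker in $\mathcal O$ is at most $(m+g)np^2/T\to0$. Outside this event, the new responses are uniform given all types, offers, true labels and training responses. Replacing them by independent uniform labels therefore changes the accuracy by $o(1)$. After this replacement, the prediction and all the $z_t$ are jointly independent of the new type. The accuracy is then at most
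$$\mathbb E\max_c\frac{|\{t:z_t=c\}|}{T}\le\frac1C+T^{-1/2}.\qquad\square$$

### S5. Proofs of the corollaries

**Corollary 1.** Let $\bar f=\mathbb E(f\mid\mathbf a)$. Copying workers is an isometry on $f$ and $\bar f$, so we may compute with the original $n$ workers. For a unit vector $u\in L^2(\mu)$, conditional independence gives
$$\mathbb E\langle u,f-\bar f\rangle^2\le n^{-2}\sum_{j,c}u(j,c)^2=1/n .$$
Hence $\|f-\bar f\|_Q\le n^{-1/2}$. Telescoping and Lemma 1 give
$$\|f^{\otimes s}-\bar f^{\otimes s}\|_Q\le sn^{-1/2}.$$

Extend $\mathbf a$ to complex vectors whose imaginary parts are at most $1/(k\tau)$ in each coordinate. Every exponent in (1) then has imaginary part at most $1$ in absolute value. Since $\cos1>1/2$, the normalized probabilities are analytic and have modulus at most $2$. Each entry of $\bar f^{\otimes s}$ is thus analytic and bounded by $2^s$ on a fixed neighborhood of $[-\tau,\tau]^k$.

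Apply the Chebyshev coefficient bound [19, Theorem 8.1] in each variable, and truncate at degree below $t$ in each variable. The uniform error is at most $K'2^s\varrho^{-t}$, where $K'$ and $\varrho>1$ depend only on $k$ and $\tau$. The truncated series $\xi$ takes values in a subspace of dimension at most $d=t^k$. Therefore
$$
\lambda_{d+1}(\Gamma_s)^{1/2}\le\|f^{\otimes s}-\xi\|_Q\le sn^{-1/2}+K'(2\sqrt C)^s\varrho^{-t}.
$$
By (9), the sum in $\mathcal B$ is at most $A(n^{-1/2}+K'\varrho^{-t})$.

Take $S=\lceil2r+\log_2(4/\varepsilon)\rceil$, and let $t$ be a large constant multiple of $r+\log(1/\varepsilon)$. For $K$ large enough, (11) and the stated conditions make each of the three terms in (13) at most $\varepsilon/3$. $\square$

**Corollary 2.** Let $\pi_c=\mathbb E[\mathbb 1\{Z=c\}f]$. Given the first stage, $\hat\pi_c$ is unbiased for $\Pi_1\pi_c$. Given $(Z,\mathbf Y)$, the vector $r^{-1}\sum_{v\in X}\mathbf e_1(v)$ has a mean of norm at most $1$ and total variance at most $d/r$.

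Taking $w=\mathbb 1\{Z=c\}e^{r\|f\|^2}$ in the definition of $\delta_1$ gives
$$\|(I-\Pi_1)\pi_c\|^2\le e^rP(Z=c)\,\delta_1^2 .$$
By Lemma 3,
$$
\mathbb E\sum_c\|\hat\pi_c-\pi_c\|^2\le e^r\,\mathbb E\delta_1^2+(1+d/r)/g\le\epsilon_*^2 .
$$
By the Cauchy–Schwarz inequality, the error of an average over $\mathcal G$ is at most $\sqrt{n/|\mathcal G|}\,\|\hat\pi_c-\pi_c\|$. Markov's inequality now gives part (i).

For part (ii), the conditional mean of $T$ is $\mathcal E(h_0)-\mathcal E(\hat h)$. By Hoeffding's inequality, $T$ is within $u$ of this mean with probability at least $1-\alpha/2$. By Theorem 1 and Markov's inequality, $0\le\mathcal E(\hat h)\le2\epsilon_*/\alpha$ with probability at least $1-\alpha/2$. $\square$

### S6. Proof of Theorem 4

*Upper bound.* Constants here depend on $r$ and $C$, so we may assume that $m\ge2^r$.

From a panel of $r$ distinct workers, we can simulate $r$ draws with replacement. At each draw, with $i$ distinct workers used so far, repeat a uniformly chosen one of them with probability $i/n$. Otherwise take a random unused member of the panel. A label is discarded with probability at most $r^2/n$, so the Bayes risk increases by at most this amount.

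After assigning the draws to random copies, the $r$ votes are conditionally independent with density $f$. Take $Q=P$. For $s\le t=\lfloor r/2\rfloor$, the first $2s$ votes have joint density $\Gamma_s$. Run Steps 1 and 2 with $S=t$, using the first $2s$ votes of every task in batch $s$. Replace $\kappa_{2s}$ by $1$ and $\gamma$ by $m/(4n_*^2)$. The proofs of Lemmas 3 and 4 then give, for $s\le t$,
$$
\mathbb E\delta_s^2\lesssim d^{-1}+\ell^{-1/2}+m^{-1/6}+d^2m^{-1/2}.
$$

The target is now $J_c=\mathbb E[\mathbb 1\{Z=c\}f^{\otimes r}]$. Estimate its projection as in (4), using the space $E_t\otimes E_t$ for even $r$ and $E_t\otimes E_t\otimes E_1$ for odd $r$. The argument for (7) bounds the squared bias by $2\delta_t^2+\delta_1^2$. The variance is at most $d^2/g$ for even $r$, and at most $d^3/g$ for odd $r$. Choose $d=\lceil\min(g^{2/\chi},m^{1/6})\rceil$ and apply the argument for (10).

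*Lower bound.* Let $r=2$ and $D\ge3$. Form $2D$ groups of size $\lfloor n/(2D)\rfloor\ge1$, and let any remaining workers toss fair coins. Let $Z$ be a uniform sign, let $\mathbf W\sim N(0,I_D)$ be independent of $Z$, and let $O\in SO(D)$. Given $(Z,\mathbf W)$, the responses are independent signs. For $a,b\le D$, their mean is $\sin W_a$ in group $a$, and $Z\sin((O\mathbf W)_b)$ in group $D+b$.

Every response has mean zero and is uncorrelated with $Z$. Responses from different groups are uncorrelated, and the correlation within a group does not depend on $O$. The unverified data therefore carry no information about $O$. The law of a verified task depends on $O$ only through the pairs from groups $a$ and $D+b$, for which
$$
\mathbb E(Z\mid Y,Y')=YY'\varphi(O_{ab}),\qquad\varphi(u)=e^{-1}\sinh u .
$$
All these pairs of groups occur with the same probability $w\in[1/(8D^2),\,1/D^2]$.

Give $O$ the Haar prior. Relative to the law with $\varphi$ replaced by zero, one verified task has divergence at most
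$$w\sum_{a,b}\varphi(O_{ab})^2\le1/D .$$
The mutual information between $O$ and the training data is thus at most $g/D$.

We may assume that the learned rule $h$ predicts $\pm1$. Let $H_{ab}\in[-1,1]$ be the average of $hYY'$ on pairs from groups $a$ and $D+b$. Then
$$
\mathcal E(h)\ge\frac w2\Big\{\sum_{a,b}|\varphi(O_{ab})|-F_H(O)\Big\},\qquad F_H(O)=\sum_{a,b}H_{ab}\,\varphi(O_{ab}).
$$
The second and fourth moments of $O_{ab}$ give $\mathbb E|O_{ab}|\ge(3D)^{-1/2}$. Since $|\varphi(u)|\ge|u|/e$, the first sum has expectation at least $D^{3/2}/5$.

For fixed $H$, the function $F_H$ has mean zero and is $D$-Lipschitz in Frobenius norm. A centered $L$-Lipschitz function $F$ on $SO(D)$ satisfies $\log\mathbb Ee^{\lambda F}\le c_0\lambda^2L^2/D$ [20, Chapter 5]. The Donsker–Varadhan inequality therefore gives, for the data-dependent $H$,
$$
\mathbb EF_H(O)\le\inf_{\lambda>0}\Big\{\frac{g}{\lambda D}+c_0\lambda D\Big\}\le c_0\sqrt g .
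$$
Take $D$ to be a large constant multiple of $g^{1/3}$. The average excess risk is then at least a constant multiple of $D^{-1/2}\asymp g^{-1/6}$. $\square$
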